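# Probabilistic Planning with Non-Linear Utility Functions, Worst-Case Guarantees, and Few Wealth Thresholds

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A risk-sensitive planner may wish to maximize the expected utility of the total reward while guaranteeing a minimum total reward. Ermon, Gomes, Selman and Vladimirsky showed that, for Markov Decision Processes with strictly negative rewards, this problem has a deterministic stationary optimal policy that depends only on the state and the accumulated reward. The dependence on the accumulated reward can be arbitrarily complicated, even with four states.

We show that an arbitrarily small loss of utility removes this complication. With $n$ states, $m$ transitions and non-positive rewards, there is an $\varepsilon$-optimal policy of the same kind that meets the guarantee exactly and uses only $O(m^2n^3\varepsilon^{-4}\log(2m/\varepsilon))$ reward thresholds per state. The bound does not depend on the length of the runs, the rewards, the probabilities, the guarantee, or the monotone utility function. We also prove that polynomial dependence on both $m$ and $1/\varepsilon$ is necessary.

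## Categories and Subject Descriptors

I.2 [**ARTIFICIAL INTELLIGENCE**]: Problem Solving, Control Methods, and Search

## General Terms

Algorithms, Theory

## Keywords

Planning, Utility Functions, Constraints, Threshold Policies

## 1. INTRODUCTION

A plan for a Markov Decision Process (MDP) produces a random total reward. A utility function expresses the planner's attitude toward this randomness, and a worst-case constraint excludes outcomes that are unacceptable at any probability. Ermon, Gomes, Selman and Vladimirsky [7] combined the two. Their main infinite horizon result assumes strictly negative rewards outside the goal states. It says that some optimal policy is deterministic and stationary, and uses only the current state and the *wealth*, that is, the reward accumulated so far.

Such a policy is a table with an entry for every state and wealth level. The number of levels is not bounded in terms of the size of the transition graph. The authors of [7] suggest that these tables lend themselves to approximation, but give no bound. The standard method rounds the wealth or the value, and it pays for the rounding at every step. Its tables therefore grow with the length of the runs, which cycles can make arbitrarily large.

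In this paper we prove a bound that depends only on the size of the graph and the accuracy $\varepsilon$. At each state, the wealth axis can be cut into polynomially many intervals, with one action per interval, so that the resulting policy is $\varepsilon$-optimal and never violates the constraint. The rewards and probabilities may be arbitrary real numbers subject to the sign condition, the utility may be discontinuous, and zero rewards are allowed. The policy keeps all the structure established in [7]: it needs no randomization, no clock, and no memory other than the wealth. For rational data it can be constructed in polynomial time.

The proof has two parts. First, a range of wealth levels can be handled with few thresholds, however many steps are spent in it, if we give up an amount of wealth equal to a small fraction of its length. Second, the wealth given up can be recovered by occasionally simulating a step of the optimal policy instead of executing it. This lowers the expected utility by an amount that is independent of the number of steps.

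Finally, we use stochastic shortest path problems to show that no such bound holds for exactly optimal policies, and that it must grow at least linearly in both $1/\varepsilon$ and the number of transitions.

## 2. RELATED WORK

Wealth-dependent policies for general utility functions were studied by Liu [12], and worst-case constraints were added in [7]. For linear utility, Bruyère et al. [3] show that pseudo-polynomial memory is sufficient, and sometimes necessary, to meet an expectation bound together with a worst-case bound. Haase and Kiefer [9] prove that the exact problem for a step utility is PSPACE-hard. With rewards of both signs, optimal wealth-dependent policies for avoiding ruin can be aperiodic [8].

The closest approximation results discretize the values of a monotone value function. This technique is developed by Halman et al. [10] for stochastic dynamic programs and by Hoy and Nikolova [11] for routing with general utilities. McMahan [13] uses value rounding to obtain deterministic policies that satisfy almost-sure constraints exactly. In these schemes the number of levels grows with the number of stages. In the setting of [7], that number is about $|L|$ divided by the smallest cost, where $L$ is the guaranteed reward.

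Policies that are constant on intervals of a counter are studied by Ajdarów et al. [1], who consider verification and synthesis for a given partition or a given number of intervals. Chatterjee and Ibsen-Jensen [5] study the memory of counter-based policies for finite horizon reachability. We know of no earlier bound on the number of intervals that is independent of the numerical data.

Our proof borrows two ideas. We cut the wealth axis where values increase, as in [10, 11]. We also replace small costs by rare larger costs with the same mean, as is done for stochastic knapsack [2]. The latter idea is closely related to maturity randomization [4] and to the implicit Euler scheme of [6].

## 3. PROBLEM DEFINITION

Let $(S,A,P,r)$ be a finite MDP. A *transition* is a triple $e=(s,a,s')$ with $P(s'|s,a)>0$. We write $p_e$ for its probability, $s_e=s'$ for its destination, and $c_e=-r(s,a,s')$ for its cost. The transitions of action $a$ at state $s$ form the set $E(s,a)$. There are $n$ states and $m$ transitions. Every state has an action, so $n\le m$.

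A goal state is modeled as an absorbing state with reward zero. Unless stated otherwise the MDP is *negative*, meaning that $c_e\ge0$ for all $e$.

**Utility Functions and Constraints.** Let $w_T$ be the sum of the first $T$ rewards. Fix a non-decreasing function $U:\mathbb R\to\mathbb R$ and a bound $L<0$. A policy is *feasible* from $s$ if, almost surely, $w_T>L$ for all $T$. Its value is
$$v^\pi(s)=\lim_{T\to\infty}\mathbb E^{s,\pi}[U(w_T)].$$
The optimal value $v^*(s)$ is the supremum over all feasible policies, including randomized and history-dependent ones.

**Interval Policies.** A *$k$-interval policy* chooses its action by a deterministic rule $\pi(s,w)$ of the current state and wealth. For each $s$, the range $(L,0]$ must split into at most $k$ intervals on which $\pi(s,\cdot)$ is constant.

THEOREM 1. *For every negative MDP, every non-decreasing $U$, every $L<0$ and every $\varepsilon\in(0,1)$, there is a $k$-interval policy $\pi$ with*
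$$k=O\!\left(\frac{m^2n^3}{\varepsilon^4}\log\frac{2m}{\varepsilon}\right) \tag{1}$$
*such that, from every state $s$ that admits a feasible policy, $\pi$ is feasible and*
$$v^\pi(s)\ge v^*(s)-\varepsilon\,\bigl(U(0)-U(L)\bigr).$$
*The constant in (1) is absolute. If the data are rational and written in binary, and $U$ has rational values computable in polynomial time, then $\pi$ can be computed in time polynomial in the input size and $1/\varepsilon$.*

We use the following standard facts [14]. Consider a finite MDP with terminal payoffs in which every policy terminates almost surely. Its values satisfy the Bellman equations, it has a deterministic stationary optimal policy, and both can be found by linear programming.

## 4. CONSTRUCTING INTERVAL POLICIES

### 4.1 Integer Budgets

Let $G$ be the largest set of states each of which has an action whose transitions all have cost zero and stay in $G$. It contains the goal states. Playing these actions forever is optimal, so we regard a run as finished when it enters $G$.

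LEMMA 1. *Under any policy, almost every run either enters $G$ or takes infinitely many transitions of positive cost.*

PROOF. Let $G_0=S$. Let $G_{j+1}$ consist of the states of $G_j$ that have an action whose transitions all have cost zero and stay in $G_j$. Then $G_n=G$. At a state of $G_j\setminus G_{j+1}$, every action has a transition that has positive cost or leads outside $G_j$. Hence, from any state outside $G$ and after any history, a positive cost is paid within $n$ steps with probability at least $(\min_e p_e)^n$. □

LEMMA 2. *It suffices to prove the existence claim of Theorem 1 in the following setting. The costs are non-negative integers. The agent starts with an integer budget $B$, which must remain non-negative. On entering $G$ with budget $b$ it receives $u(b)$, where $u:\{0,\dots,B\}\to[0,1]$ is non-decreasing.*

PROOF. Let $c$ be the vector of positive costs. The set $\mathcal N$ of non-negative integer vectors $\nu$ with $\nu\cdot c<-L$ is finite. Let $\mathcal N^+$ consist of $\mathcal N$ and all vectors obtained by adding a unit vector to a member of $\mathcal N$. The conditions
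$$\operatorname{sign}\bigl((\nu-\nu')\cdot c'\bigr)=\operatorname{sign}\bigl((\nu-\nu')\cdot c\bigr),\qquad \nu,\nu'\in\mathcal N^+,$$
form a finite homogeneous system of linear equations and strict inequalities in $c'$, with integer coefficients. It has the real solution $c$, so it has an integer solution $c'$. This solution is positive.

Put $B=\max_{\nu\in\mathcal N}\nu\cdot c'$. The correspondence between wealth $-\nu\cdot c$ and budget $B-\nu\cdot c'$ is well defined and preserves order on $\mathcal N^+$. A run first violates the constraint exactly when its budget first becomes negative.

Transfer $(U-U(L))/(U(0)-U(L))$ through this correspondence and extend it monotonically to obtain $u$. If the denominator vanishes, take $u=0$. An interval policy for budgets gives one for wealth with no more intervals. □

We work in this setting from now on. The size of $B$ will not affect (1).

A configuration $(s,b)$ is *viable* if some policy started there keeps the budget non-negative almost surely. An action $a$ of $s$ is *safe at $b$* if $(s_e,b-c_e)$ is viable for all $e\in E(s,a)$. Both properties persist when $b$ increases, and $(s,b)$ is viable exactly when it has a safe action. The feasible policies are those that almost surely use only safe actions. By Lemma 1 they reach $G$ almost surely.

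Let $V(s,b)$ be the optimal value, and let $\pi^*(s,b)$ be an optimal policy of the finite MDP of viable configurations and safe actions. Set $V=0$ at all other configurations. An agent can imitate one with a smaller budget, so $V$ is non-decreasing in $b$.

We may assume that $1/\varepsilon$ is an integer. Fix the parameters
$$M=\frac{6n}{\varepsilon},\qquad q=\frac1{24M},\qquad \kappa=\frac{\varepsilon}{24mM},\qquad \delta=\frac{\varepsilon\kappa}{63m},\qquad K=\frac{2}{q^2}\left\lceil\log_2\frac1\delta\right\rceil. \tag{2}$$
They satisfy $q\le1/144$, $qK\ge1$, $3\delta\le\kappa/2$ and $\exp(-q^2K/2)\le\delta$.

### 4.2 Certificates

We build the policy from small budgets upward, together with a lower bound $W$ on its value. For $s\in G$ we always put $W(s,b)=u(b)$.

A *certificate below $y$* assigns a number $W(s,b)\in[0,1]$ and a safe action $\pi(s,b)$ to every viable $(s,b)$ with $s\notin G$ and $b<y$. We require that $W$ be non-decreasing in $b$ and that
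$$W(s,b)\le\sum_{e\in E(s,\pi(s,b))}p_e\,W(s_e,b-c_e). \tag{3}$$

LEMMA 3. *The policy of a certificate below $B+1$ is feasible from every viable configuration, and its value is at least $W$.*

PROOF. It uses safe actions, so it is feasible and reaches $G$. By (3), $W$ is a bounded submartingale along its runs, and $W=u$ on $G$. □

Given a certificate below $y$, define a stopping payoff $F$. For $s\in G$, let $F(s,b)=u(b)$. For $s\notin G$, let
$$F(s,b)=W\bigl(s,\min\{b,y-1\}\bigr)$$
if the configuration on the right is viable, and $F(s,b)=0$ otherwise.

In the *local problem at $y$*, the agent may use only actions that are safe at $y$. It may stop at any time, and it must stop when it enters $G$ or its budget falls below $y$. On stopping it receives $F$. Let $V_y$ be the value of this problem. By imitation, $V_y$ is non-decreasing in the budget. It equals $W$ wherever stopping is compulsory.

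### 4.3 Extending a Certificate

A *cell* is an integer interval $I=[y,z]\subseteq[0,B]$ on which the set of safe actions is constant. Its length is $h=z-y+1$, and its *lag* is
$$\eta=\begin{cases}0&h\le K,\\ \lceil5qh\rceil&h>K.\end{cases}$$
In both cases $\eta\le6qh\le h/24$.

LEMMA 4. *A certificate below $y$ can be extended over any cell $I=[y,z]$, using at most $K+1$ new intervals per state, so that for all viable $(s,b)$ with $s\notin G$ and $b\in I$,*
$$V_y\bigl(s,\max\{y,b-\eta\}\bigr)-3\delta\ \le\ W(s,b)\ \le\ V_y(s,b). \tag{4}$$

PROOF. The upper bound holds for any extension. Indeed, we can follow $\pi$ until stopping is compulsory and apply (3).

Let $\widehat F$ be $F$ rounded down to a multiple of $\delta$. We first treat the case $h>K$.

*The grid problem.* Put $g=h/K$ and $x_i=y+ig$ for $0\le i<K$. Define a finite MDP on the pairs $(s,i)$ such that $s\notin G$ and $(s,y)$ is viable. At $(s,i)$ the agent either stops with payoff $\widehat F(s,y)$ or plays an action that is safe at $y$. If transition $e$ occurs, there are two cases.

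- If $s_e\in G$ or $x_i-c_e<y$, the run ends with payoff $\widehat F(s_e,\lfloor x_i\rfloor-c_e)$.
- Otherwise the run moves to $(s_e,i-\xi)$. Here $\xi$ is $c_e/g$ randomly rounded to a neighboring integer, with mean $c_e/g$. Note that $\xi\le i$.

Every policy terminates almost surely, by Lemma 1. Let $\alpha(s,i)\in[0,1]$ be the optimal value. Writing $c_e/g=j+f$ with $j$ an integer and $0\le f<1$, we have
$$\mathbb E[(1\pm q)^\xi]=(1\pm q)^j(1\pm fq)\le\exp(\pm qc_e/g). \tag{5}$$

*The extension.* Let $\lambda_0=0$, let $\lambda_i=(1-q)^{-i}$ for $i\ge1$, and let $\psi(t)=(1+qt/K)^{-K}$. For $1\le i<K$ and $0\le t\le K$,
$$qi\le\ln\lambda_i\le qi+q^2K,\qquad -qt\le\ln\psi(t)\le-qt+\tfrac12q^2K,\qquad (\ln\psi)'(t)\ge-q. \tag{6}$$
For $b\in I$, put $t=(b-y)/g$ and define
$$W(s,b)=\max\Bigl\{F(s,y),\ \max_{0\le i<K}\bigl[\alpha(s,i)-\lambda_i\psi(t)\bigr]\Bigr\}. \tag{7}$$
This lies in $[0,1]$ and is non-decreasing in $b$. The first term preserves monotonicity between $y-1$ and $y$.

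The action $\pi(s,b)$ is determined by the first term of (7) that attains the maximum.

- If this term is $F(s,y)$, use $\pi(s,y-1)$. If $(s,y-1)$ is not viable, use instead a fixed action that is safe at $y$.
- If it is term $i$, then $\alpha(s,i)>F(s,y)$, so stopping is not optimal at $(s,i)$. Use a fixed optimal action of the grid problem at $(s,i)$.

All $K+1$ terms are affine in $\psi(t)$, which is monotone in $b$. Each term is therefore selected on an interval of budgets.

*Proof of (3).* If the first term is selected, then either $W(s,b)=0$, or (3) follows from (3) at $y-1$ and monotonicity.

Suppose term $i$ is selected. Then $\lambda_i\psi(t)<1$. For $i\ge1$, (6) gives $t>i$. Thus $b\ge x_i$, which also holds for $i=0$.

If transition $e$ ends the grid run, monotonicity gives
$$W(s_e,b-c_e)\ge\widehat F(s_e,\lfloor x_i\rfloor-c_e).$$
Otherwise $b-c_e\in I$, and (7) gives
$$W(s_e,b-c_e)\ \ge\ \mathbb E[\alpha(s_e,i-\xi)]-\mathbb E[\lambda_{i-\xi}]\,\psi(t-c_e/g)\ \ge\ \mathbb E[\alpha(s_e,i-\xi)]-\lambda_i\psi(t).$$
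For $i\ge1$ the last step uses $\mathbb E[\lambda_{i-\xi}]\le\lambda_i\exp(-qc_e/g)$, from (5), and $\psi(t-c_e/g)\le\exp(qc_e/g)\psi(t)$, from (6). For $i=0$ it holds because $c_e=\xi=0$. Averaging over $e$ and using the Bellman equation for $\alpha(s,i)$ proves (3).

*Proof of the lower bound.* The grid problem started at index $0$ is the local problem started at budget $y$, with rounded payoffs. Hence $W(s,b)\ge\alpha(s,0)\ge V_y(s,y)-\delta$. This settles the case $b-\eta\le y$.

Now let $b^-=b-\eta>y$. Put $t^-=(b^--y)/g$ and $i=\lfloor t-2qK\rfloor$. Since $t-t^-\ge5qK$, we have $i\ge t^-+2qK$. By (6),
$$\lambda_i\psi(t)\le\exp(-q^2K/2)\le\delta. \tag{8}$$

Take any policy for the local problem from $(s,b^-)$. A grid agent started at $(s,i)$ can copy its actions and stop when it stops. Draw a rounding $\xi$ for every step of the local run. Let $\Gamma_j$ be the sum of $c_e/g$, and $\Xi_j$ the sum of $\xi$, over the first $j$ steps. By (5), $(1+q)^{\Xi_j}\exp(-q\Gamma_j)$ is a non-negative supermartingale starting at $1$.

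If $\Gamma_j\le K$ and $\Xi_j>\Gamma_j+2qK$, the logarithm of this supermartingale is at least
$$(q-q^2/2)(\Gamma_j+2qK)-q\Gamma_j\ \ge\ q^2K.$$
By the maximal inequality, the probability that this ever happens is at most $\delta$.

Outside this event, the grid position is at least the local budget for as long as the latter is at least $y$. So the grid run is not forced to end before the local run. By monotonicity of $F$, it receives at least the rounded payoff of the local run. Therefore $\alpha(s,i)\ge V_y(s,b^-)-2\delta$, and (8) completes the proof of (4).

*Short cells.* If $h\le K$, use the grid problem with $g=1$ and $0\le i<h$. It is exactly the local problem with rounded payoffs. Put $W(s,b)=\max\{F(s,y),\alpha(s,b-y)\}$ and choose actions as above. Then $W$ is non-decreasing, satisfies (3) by the same two cases, and is at least $V_y-\delta$. There are at most $h$ new intervals. □

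### 4.4 Policy Computation

It remains to choose the cells. Fix a certificate below $y$. If $[y,y+h-1]$ is a cell, let $W_h$ be the extension given by Lemma 4.

A transition $e$ from a state outside $G$ is *tested* if its action is safe at $y$ and either $s_e\in G$ or $c_e\ge1$. Its test point is
$$\ell_e(h)=\begin{cases}y+h-1-c_e&\text{if }s_e\in G\text{ or }c_e\ge h,\\ y+\lfloor(h-1)/2\rfloor&\text{otherwise.}\end{cases}$$
The length $h$ is *acceptable* if $[y,y+h-1]$ is a cell and every tested transition satisfies
$$W_h(s_e,\ell_e(h))\le W(s_e,y-c_e)+\kappa. \tag{9}$$
The right side does not depend on $h$. The length $1$ is always acceptable.

**Algorithm 1** Construction of an interval policy

1. Set $y\leftarrow0$ and start with the empty certificate.
2. If $h=B-y+1$ is acceptable, choose it. Otherwise find by bisection an acceptable $h$ such that $h+1$ is not acceptable.
3. Extend the certificate over $[y,y+h-1]$ by Lemma 4, and set $y\leftarrow y+h$.
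4. If $y\le B$, go to step 2. Otherwise return $(W,\pi)$.

The bisection maintains an acceptable lower end and an unacceptable upper end, so acceptability need not be monotone in $h$. From now on, $(W,\pi)$ is the output of the algorithm.

LEMMA 5. *Algorithm 1 creates at most $7m/\kappa$ cells.*

PROOF. Consider a created cell $[y,z]$ of length $h$, other than the last. There are three ways in which $h+1$ can be unacceptable.

First, a new action may become safe at $z+1$. This happens at most $m$ times.

Second, (9) may fail for a transition with $s_e\in G$ or $c_e\ge h+1$. Then $W(s_e,\cdot)$ increases by more than $\kappa$ over $(y-c_e,\,y+h-c_e]$. For fixed $e$ these intervals are disjoint, so this happens at most $1/\kappa$ times per transition.

Third, (9) may fail for a transition with $s_e\notin G$ and $1\le c_e\le h$. We have $z-\eta\ge y+\lfloor h/2\rfloor$. Applying (4) to the lengths $h$ and $h+1$ gives
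$$W(s_e,z)\ \ge\ V_y(s_e,y+\lfloor h/2\rfloor)-3\delta\ \ge\ W_{h+1}(s_e,y+\lfloor h/2\rfloor)-3\delta\ >\ W(s_e,y-c_e)+\kappa/2.$$
For fixed $e$, the cells of this kind are disjoint and have length at least $c_e$. The intervals $(y-c_e,z]$ therefore cover each point at most twice. So this happens at most $4/\kappa$ times per transition.

The total is at most $1+m+5m/\kappa\le7m/\kappa$. □

## 5. PROPERTIES OF THE POLICY

We now show that $W\ge V-\varepsilon$. The randomized processes in this section are used only in the analysis.

### 5.1 Crossing a Cell

The next lemma offers two ways to pay for crossing a cell: lose at most $\eta$ units of budget, or lose $2\kappa$ in value. The choice can be made after the run has been observed up to the time $\sigma$ defined below.

LEMMA 6. *Let $[y,z]$ be a created cell, and let $(s_0,b_0)$ be viable, with $s_0\notin G$ and $b_0\in[y,z]$. Put $\theta=\min\{\eta,b_0-y\}$. Let $(s_j,b_j)$ be the run of any policy that uses safe actions. Let $\sigma$ be the first time at which $s_j\in G$ or $b_j-\theta<y$. Then*
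$$W(s_0,b_0)\ge\mathbb E[W(s_\sigma,b_\sigma-\theta)]-3\delta, \tag{10}$$
*and, almost surely,*
$$W(s_\sigma,b_\sigma-\theta)\ge V_y(s_\sigma,b_\sigma)-2\kappa. \tag{11}$$

PROOF. Before time $\sigma$ the budget lies in the cell, so the actions used are safe at $y$. Hence $(s_j,b_j-\theta)_{j\le\sigma}$ is a run of the local problem, and (10) follows from (4).

Let $e$ be the last transition of this run. It is tested, and $y-c_e\le b_\sigma-\theta\le b_\sigma\le z-c_e$. By (9),
$$W(s_e,b_\sigma-\theta)\ge W(s_e,\ell_e(h))-\kappa.$$

If $s_e\in G$ or $b_\sigma<y$, then $b_\sigma\le\ell_e(h)$ and $V_y(s_e,b_\sigma)=W(s_e,b_\sigma)$. This gives (11).

Otherwise $y\le b_\sigma<y+\eta$, so $c_e<h$ and $h>K$. Then $b_\sigma+\eta<y+2\eta\le\ell_e(h)$. By (4), $W(s_e,\ell_e(h))\ge V_y(s_e,b_\sigma)-3\delta$, and (11) follows. □

Paying $2\kappa$ in every cell would be useless, because there can be of order $m/\kappa$ cells. We need a reserve of budget that pays for almost all of them.

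### 5.2 Phantom Steps

Fix a viable configuration $(s_0,b_0)$. The *reference process* $(s,X)$ starts there. In each round it draws a transition $e$ of the action $\pi^*(s,X)$ and subtracts $c_e$ from $X$. Independently of $e$, one of two things then happens.

- With probability $2/M$ the step is a *phantom*, and the state remains $s$.
- Otherwise the step is *genuine*, and the state becomes $s_e$.

The process halts on entering $G$ or a configuration that is not viable. It halts almost surely, by Lemma 1 applied to its genuine steps.

Each transition has an account of tokens, initially empty. A phantom draw of $e$ adds $M$ tokens to the account of $e$. A genuine draw of $e$ removes one token if there is one, and is then called *funded*. Otherwise it is *unfunded*.

LEMMA 7. *The expected value of $V$ at the halting configuration is at least $V(s_0,b_0)-2n/M$. The expected number of unfunded steps is at most $mM$.*

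PROOF. Let $\Phi(b)=\sum_sV(s,b)\in[0,n]$. Every summand is non-decreasing, so
$$V(s,X)-V(s,X-c)\le\Phi(X)-\Phi(X-c)\qquad(c\ge0).$$
Let $(s',X')$ be the configuration after one round. The Bellman equation for $\pi^*$ gives
$$\mathbb E[V(s',X')]=\Bigl(1-\frac2M\Bigr)V(s,X)+\frac2M\,\mathbb E[V(s,X-c_e)]\ \ge\ V(s,X)-\frac2M\,\mathbb E[\Phi(X)-\Phi(X')].$$
Thus $V(s,X)-(2/M)\Phi(X)$ is a bounded submartingale. Optional stopping proves the first claim.

For the second claim, fix $e$, let $H$ be its number of tokens, and put $\omega=1-1/M$. We have $\omega^M\le1/2$ and $1-2/M\le\omega^2$. When $e$ is drawn with $H\ge1$, the quantity $\omega^H$ is multiplied in expectation by
$$\frac2M\,\omega^M+\Bigl(1-\frac2M\Bigr)\omega^{-1}\le1.$$
When $e$ is drawn with $H=0$, this quantity goes from $1$ to an expected value of at most $1-1/M$. It always lies in $[0,1]$. Hence the expected number of draws of $e$ with an empty account is at most $M$. □

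### 5.3 Near-Optimality

LEMMA 8. *At every viable configuration, $W\ge V-\varepsilon$.*

PROOF. Let $(s_0,b_0)$ be viable, with $s_0\notin G$. Alongside the reference process we run a *follower* with budget $Z$, initially $b_0$. The follower executes the genuine steps and pays their costs. It ignores the phantom steps, which serve only as internal randomization. It also pays occasional *tolls*, described below.

A step or toll that takes the follower's budget from $Z$ to $Z'$ is said to *sweep* the integers in $(Z',Z]$.

*Phases.* A phase starts with $Z$ in some created cell $[y,z]$. Define $\theta$ and $\sigma$ as in Lemma 6, counting time in the follower's steps. Call the phase *clean* if both of the following hold at time $\sigma$:

- the reference process has not halted;
- every integer of $[y+\eta,z]$ has been swept by a funded step or by an earlier toll.

A clean phase ends at time $\sigma$ with a toll, which subtracts $\theta$ from $Z$. Any other phase has no toll, and it ends as soon as the follower is in $G$ or $Z<y$.

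If the reference process halts, the follower completes the current phase with arbitrary safe actions, and there are no further phases. Successive phases start in strictly lower cells. By Lemma 5 there are at most $7m/\kappa$ phases.

*The follower stays above the reference process.* At any time up to the halt, let $\Theta$ be the total of the tolls, $C$ the total cost of the funded steps, and $R$ the total cost of the phantom steps. The token rule gives $C\le MR$.

Each toll is at most $\eta\le12q(h-\eta)$, and $h-\eta$ is the number of integers in $[y+\eta,z]$. For different clean phases these sets are disjoint, and they are swept by funded steps and tolls. Hence $\Theta\le12q(C+\Theta)$, which gives
$$\Theta\le24qC=C/M\le R.$$
It follows that $Z-X=R-\Theta\ge0$. In particular, the actions $\pi^*(s,X)$ are safe for the follower, so Lemma 6 applies in every phase.

*Few phases are not clean.* Set aside the first phase and the phase in which the reference process halts. In every other phase, all of $[y+\eta,z]$ has been swept by time $\sigma$. If such a phase is not clean, its cell meets the interval $(Z',Z]$ swept by some unfunded step.

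The cell also contains the budget at which the phase started, and that budget does not lie strictly between $Z'$ and $Z$. So the cell contains $Z$ or $Z'$. Each unfunded step therefore accounts for at most two phases. By Lemma 7, the expected number of phases that are not clean is at most $2+2mM\le4mM$.

*Summing the losses.* A clean phase ends at $(s_\sigma,Z_\sigma-\theta)$. In any other phase, the part after time $\sigma$ is a run of the local problem. So $V_y(s_\sigma,Z_\sigma)$ is at least the conditional expectation of $W$ at the end of the phase. Since cleanliness is determined at time $\sigma$, (10) and (11) give
$$W(\text{start of phase})\ge\mathbb E[W(\text{end of phase})]-3\delta-2\kappa\,\mathbb P(\text{the phase is not clean}),$$
conditionally on everything before the phase.

At the end of the last phase, $W$ is at least the value of $V$ at the halting configuration of the reference process. If that configuration is in $G$, this is because $u(Z)\ge u(X)$. Otherwise $V$ is zero there. Summing over the phases and using Lemma 7,
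$$W(s_0,b_0)\ \ge\ V(s_0,b_0)-\frac{2n}M-3\delta\cdot\frac{7m}\kappa-2\kappa\cdot4mM.$$
By (2), each of the three error terms equals $\varepsilon/3$. □

PROOF OF THEOREM 1. By Lemmas 3 and 8, $\pi$ is feasible and $\varepsilon$-optimal from every viable configuration. By Lemmas 4 and 5, it has at most $7m(K+1)/\kappa$ intervals per state. Budgets that are not viable can be merged into the lowest interval. Substituting (2) gives (1), and Lemma 2 transfers the result to real data.

For rational data, replace Lemma 2 by multiplication with a common denominator, so that $\log B$ is polynomial in the input size. The least viable budget of a state is the least cost bound within which some policy reaches $G$ with probability one. For non-negative costs, this is computable in polynomial time [15].

Each cell requires $O(\log(B+2))$ applications of Lemma 4. Each application solves an MDP with at most $nK$ non-terminal states, whose probabilities have polynomial length and whose payoffs are multiples of $\delta$. Because of this rounding, the lengths of the numbers do not grow from cell to cell. Formula (7) can be evaluated exactly in polynomial time, and its breakpoints can be found by binary search. □

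## 6. STOCHASTIC SHORTEST PATHS

### 6.1 Lower Bounds

The following instances have strictly negative rewards outside the goal states, so they belong to the class treated in [7]. In both, $U(0)-U(L)=1$. We write $x=-w$ for the cost spent so far.

THEOREM 2. *Let $k$ be a positive multiple of $4$.*

*(a) There is an instance with $4$ states and $8$ transitions in which every feasible $\frac1{24k}$-optimal interval policy has more than $k/4$ intervals at some state.*

*(b) There is an instance with $2$ states and $2k+2$ transitions in which every feasible $\frac18$-optimal interval policy has more than $k/2$ intervals at some state.*

PROOF. (a) There are two goal states and two other states, $s_0$ and $s_1$. At the initial state $s_0$ the agent can *quit*, reaching a goal at cost $2k$. It can also *wait* at cost $1$, moving to $s_1$ with probability $1/k$ and staying otherwise. At $s_1$, a sure action reaches a goal at cost $2$. A risky action reaches one goal at cost $1$ or the other at cost $3$, with equal probabilities. Let $L=-5k$ and
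$$U(-x)=\max\{0,\,1-\lfloor x/2\rfloor/k\}.$$

Quitting gives utility zero, as does any total cost of at least $2k$. So we may assume that a policy waits at $s_0$ exactly while $x<2k$. This is feasible, does not lower the value, and leaves the rule at $s_1$ unchanged. For $1\le j\le k$, the agent then arrives at $s_1$ with $x=j$ with probability $(1-1/k)^{j-1}/k>1/(3k)$.

At these values of $j$, the risky action is better by $1/(2k)$ when $j$ is even, and worse by $1/(2k)$ when $j$ is odd. A rule with at most $k/4$ intervals is constant on at least $k/4$ of the pairs $\{1,2\},\dots,\{k-1,k\}$. It makes a mistake on each of them, so its loss exceeds
$$\frac k4\cdot\frac1{3k}\cdot\frac1{2k}=\frac1{24k}.$$

(b) There is one goal state and one other state. Let $D=2^k$ and $L=-2D-1$. Let $U(-x)$ be $1$ for $x\le D$ and $0$ otherwise. Quitting reaches the goal at cost $D+1$. For $1\le j\le k$, action $j$ reaches the goal with probability $1/k$, at cost $D+1-2^{j-1}$. Otherwise it stays, at cost $2^{j-1}$.

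Action $j$ can yield utility $1$ only while $x<2^{j-1}$, so it offers at most one useful attempt. A policy with $\ell$ intervals uses at most $\ell$ actions, and its value is therefore at most $\ell/k$. Playing $1,2,\dots,k$ and then quitting is feasible and has value $1-(1-1/k)^k>5/8$. Hence a $\frac18$-optimal policy has $\ell>k/2$. □

Part (a) shows that Theorem 1 has no analogue for exactly optimal policies. The same MDP shows that monotonicity of $U$ is essential. Let the utility be $1$ when the total cost is even and less than $2k$, and $0$ otherwise. Each mistake now costs $1$, so a policy with $k/4$ intervals loses more than $1/12$, however large $k$ is.

### 6.2 Positive Rewards and Deadlines

Theorem 1 also covers positive rewards, provided that they cannot be accumulated around a cycle.

COROLLARY 1. *Let the rewards have arbitrary signs, and suppose that every cycle outside the goal states has negative total reward. Call a policy feasible if it almost surely reaches a goal with total reward greater than $L$. Let $\phi(s)$ be the largest total reward of a path from $s$, including the empty path. If there is a feasible policy from $s_0$, then there is a feasible interval policy that satisfies (1) and loses at most $\varepsilon\,(U(\phi(s_0))-U(L))$.*

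PROOF. The rewards $r(s,a,s')+\phi(s')-\phi(s)$ are non-positive, and $\phi$ vanishes at the goals. Apply Theorem 1 to these rewards, with bound $L-\phi(s_0)$ and utility $U(\,\cdot+\phi(s_0))$. Cycle totals are unchanged, so a run whose new wealth is bounded below reaches a goal. The two problems therefore have the same feasible policies and the same values. The new wealth at $s$ is $w+\phi(s)-\phi(s_0)$, so intervals translate to intervals. □

COROLLARY 2. *In any finite MDP and for any horizon $T$, the probability of reaching a target set within $T$ steps is maximized up to $\varepsilon$ by a deterministic Markovian policy whose action at each state changes at most $O(m^2n^3\varepsilon^{-4}\log(2m/\varepsilon))$ times.*

PROOF. Make the targets goal states and give all other transitions cost $1$. At each other state, add a quit action that reaches a goal at cost $T+1$. Apply Theorem 1 with $U=1_{[-T,\infty)}$ and $L=-2T-2$. Until a goal is reached, the wealth is minus the elapsed time. Replacing the quit action at each state by a fixed original action does not lower the probability of success. □

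## 7. CONCLUSIONS

The structure theorem of [7] says that the accumulated reward is all a constrained expected utility maximizer needs to remember. We showed that, up to an $\varepsilon$ fraction of the utility range, the agent only needs to compare that reward with a short list of thresholds. The length of the list is polynomial in the number of transitions and $1/\varepsilon$, whatever the numerical data. The worst-case guarantee is preserved exactly.

Two questions remain open. The first concerns the exponents: the number of intervals needed per state in the worst case lies between $\Omega(m+1/\varepsilon)$ and the bound (1), and we do not claim that (1) is tight. The second is whether a similar bound holds when cycles can have positive reward. Our proof does not cover that case, because it relies on each run crossing each cell at most once.
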